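# The Memory of Non-Markovian Policies beyond Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of the past a policy must remember in Szepesvári's sequential decision problems when the cost propagation operator need not be a contraction. Policies are deterministic and are evaluated by the lower limit of their finite-horizon costs. We consider problems with countably many states and bounded costs whose operator is monotone, pointwise continuous and Lipschitz with index $\gamma$. A budget of $m(t)$ memory states at stage $t$ permits $\varepsilon$-optimal control from any given initial state, in all such problems, if and only if $\sum_t\gamma^t/m(t)<\infty$. For $\gamma>1$, exponential memory can be necessary even in finite problems. For finite problems with $\gamma=1$, every budget tending to infinity is enough, but a four-state example defeats every bounded budget.

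## 1 Introduction

Consider a robot whose controller has a clock and a limited amount of storage. If its task is a discounted Markovian decision problem, the limit is harmless. Costs are propagated backwards by

$$(\mathcal Qf)(x,a)=\sum_y p(x,a,y)\big(c(x,a,y)+\gamma f(y)\big),\qquad \gamma<1,$$

and the current state tells the robot all that it needs to know.

Szepesvári [12] studied history-dependent policies for a general monotone operator $\mathcal Q$, extending the framework of Bertsekas [1]. He defined the cost of a policy as the lower limit of its finite-horizon costs. He showed that Markovian policies achieve the optimal cost when $\mathcal Q$ is a continuous contraction [12, Theorem 2.28]. However, undiscounted criteria have Lipschitz index $\gamma=1$, and multiplicative criteria can have $\gamma>1$. One policy must then serve infinitely many horizons whose demands may conflict.

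We ask what survives of this theorem. Suppose that the controller may use $m(t)$ memory states at stage $t$, besides the clock and the current state. For bounded problems with countably many states and a monotone, continuous, $\gamma$-Lipschitz operator, we prove that this budget always suffices to approach the optimal cost exactly when

$$\sum_{t}\frac{\gamma^t}{m(t)}<\infty. \tag{1}$$

For Markovian policies $m\equiv1$, and (1) becomes the contraction assumption. For finite problems we prove three further results.

* If $\gamma>1$, no budget with $\liminf m(t)/\gamma^t=0$ suffices for all of them. With (1), this fixes the worst-case memory at $t\log_2\gamma$ bits, up to $O(\log t)$.
* If $\gamma=1$, every budget with $m(t)\to\infty$ suffices.
* There is a problem with $\gamma=1$, four states and costs in $[0,1]$ whose optimal cost is $0$, while every policy with bounded memory has cost $1$.

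Work on abstract dynamic programming without contraction mostly gives conditions under which the classical conclusions persist; a recent example is the global stability condition of [9]. The closest memory bounds concern other criteria. A clock and finite memory can fail for pathwise objectives in countable Markovian decision problems [8] and countable games [7]. In finite stochastic games with average payoff, $O(\log t)$ public memory states suffice and boundedly many do not [5]. By contrast, a clock alone suffices for almost-sure weak synchronization in finite games [3], an objective that also asks for infinitely many good horizons. The main contribution of this article is an exact criterion linking memory to the Lipschitz index. We know of no earlier bounds of this kind for the model of [12]. Borrowed techniques are credited where they are used.

## 2 Results

**Notation.** We write $\mathbb N=\{0,1,\dots\}$ and $\|\cdot\|$ for the supremum norm. Inequalities between functions are pointwise. The symbol $[v]=\max(-1,\min(1,v))$ denotes clipping.

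**Sequential Decision Problems.**

DEFINITION 2.1 *Let $\gamma>0$. A* $\gamma$-problem *consists of a countable state space $\mathcal X$, an action set $\mathcal A$, a compact interval $I$, a terminal cost $\ell\in I^{\mathcal X}$ and an operator $\mathcal Q:I^{\mathcal X}\to I^{\mathcal X\times\mathcal A}$ such that*

1. *$f\le g$ implies $\mathcal Qf\le\mathcal Qg$;*
2. *$\|\mathcal Qf-\mathcal Qg\|\le\gamma\|f-g\|$;*
3. *if $f_n\to f$ pointwise, then $\mathcal Qf_n\to\mathcal Qf$ pointwise.*

*The problem is* finite *if $\mathcal X$ and $\mathcal A$ are finite.*

Projecting the argument of $\mathcal Q$ onto $I$ gives a problem in the sense of [12]. Conversely, every continuous contractive problem of [12] with countably many states is covered, because a contraction leaves a large enough interval invariant. Conditions 1 and 2 give, for $\theta\ge0$,

$$f\le g+\theta\quad\Longrightarrow\quad \mathcal Qf\le \mathcal Q\max(f,g)\le\mathcal Qg+\gamma\theta. \tag{2}$$

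Let $H_t$ be the set of histories $h=x_0\dots x_t$ of stage $t$, and let $x(h)=x_t$. A *policy* $\pi$ maps histories to actions. Past actions are omitted from histories, since the policy determines them.

DEFINITION 2.2 *The costs of $\pi$ with horizon $n$ are $V_n(h)=\ell(x(h))$ for $h\in H_n$, and*

$$V_n(h)=\big(\mathcal QV_n(h\,\cdot)\big)(x(h),\pi(h)),\qquad h\in H_t,\ t<n, \tag{3}$$

*where $V_n(h\,\cdot)$ is the function $y\mapsto V_n(hy)$. Further, $v_\pi(x)=\liminf_nV_n(x)$ and $v^*(x)=\inf_\pi v_\pi(x)$.*

This is the evaluation of [12, Definitions 2.14 and 2.16].

**Objectives.** Call $h,h'\in H_t$ *equivalent* if $x(h)=x(h')$ and $\pi(hw)=\pi(h'w)$ for every word $w$ of states, including the empty word. Equivalent histories remain equivalent when the same state is appended to both.

DEFINITION 2.3 *Let $m:\mathbb N\to\{1,2,\dots\}$. A policy* has memory $m$ *if, for all $t$ and $y$, the histories of stage $t$ ending in $y$ form at most $m(t)$ equivalence classes. The budget $m$ is* sufficient *for a problem if, for every $x$ and $\varepsilon>0$, some policy with memory $m$ satisfies $v_\pi(x)\le v^*(x)+\varepsilon$.*

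These are the policies implemented by controllers with $m(t)$ memory states at stage $t$. Such a controller chooses its action from the stage, the state and the memory, and updates its memory after each transition. The Markovian policies are those with memory $m\equiv1$.

**Sufficient Memory.** The first lemma replaces all distant horizons by a single function.

LEMMA 2.4 *Fix a $\gamma$-problem, a policy $\pi$ and a state $x$. There is an infinite set $\mathcal N$ of horizons along which $V_n(h)$ converges, for every history $h$, to a limit $u(h)$ with $u(x)=v_\pi(x)$. The function $u$ satisfies the recursion (3) at every history.*

*Proof.* Take horizons along which $V_n(x)\to v_\pi(x)$. There are countably many histories and $I$ is compact, so a diagonal argument gives $\mathcal N$. Condition 3 allows us to pass to the limit in (3). □

Only two quantities now need to be tracked: $u$, and the cost for the next selected horizon. We round one and minimize the other, as in approximation schemes for the knapsack problem [6].

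THEOREM 2.5 *If $\sum_t\gamma^t/m(t)<\infty$, then $m$ is sufficient for every $\gamma$-problem.*

*Proof.* After an affine change of scale, $I=[0,1]$. Fix $\pi$, $x$ and $\varepsilon>0$, and take $u$ and $\mathcal N$ from Lemma 2.4. Choose $\eta_t>0$ with $\sum_t\gamma^t\eta_t\le\varepsilon$.

We shall give each history $h$ of positive stage a representative $\operatorname{rep}(h)$ with the same stage and last state. At most $m(t)$ representatives will be used for each stage $t$ and last state. Define

$$\rho(y)=y,\qquad\rho(hy)=\operatorname{rep}(\rho(h)y),\qquad\pi'(h)=\pi(\rho(h)).$$

Histories with the same image under $\rho$ are equivalent for $\pi'$. Hence $\pi'$ has memory $m$.

For $\varphi:H_t\to I$, let $\Phi_t(\varphi)$ be the value at $x$ of the recursion (3) for $\pi'$, started at stage $t$ from the values $\varphi(\rho(h))$. The map $\Phi_t$ involves only representatives of stage at most $t$. By Condition 3, it is continuous under pointwise convergence of sequences.

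Suppose that $\varphi$ is defined on $H_t\cup H_{t+1}$, satisfies (3) for $\pi$ on $H_t$, and satisfies $\varphi\circ\operatorname{rep}\le\varphi+\theta$ on $H_{t+1}$. By (2), the first backward step in the computation of $\Phi_{t+1}(\varphi)$ gives at most $\varphi(\rho(h))+\gamma\theta$ at each $h\in H_t$. Another $t$ applications of (2) give

$$\Phi_{t+1}(\varphi)\le\Phi_t(\varphi)+\gamma^{t+1}\theta. \tag{4}$$

We now choose the representatives. Put $n_0=0$ and suppose that they are defined up to stage $n_{i-1}$. By continuity, there is $n_i\in\mathcal N$ with $n_i>n_{i-1}$ and

$$\Phi_{n_{i-1}}(V_{n_i})\le\Phi_{n_{i-1}}(u)+1/i. \tag{5}$$

For $n_{i-1}<t\le n_i$, split $[0,1]$ into $m(t)$ intervals of equal length. Group the histories $h\in H_t$ by their last state and by the interval containing $V_{n_i}(h)$. Represent each nonempty group by a member at which $u$ is within $\eta_t$ of its infimum over the group. Then, on $H_t$,

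$$u\circ\operatorname{rep}\le u+\eta_t,\qquad V_{n_i}\circ\operatorname{rep}\le V_{n_i}+1/m(t).$$

Applying (4) to $u$ gives $\Phi_t(u)\le u(x)+\varepsilon$ for all $t$. Applying (4) to $V_{n_i}$ and using (5) gives

$$\Phi_{n_i}(V_{n_i})\le v_\pi(x)+\varepsilon+\frac1i+\sum_{t>n_{i-1}}\frac{\gamma^t}{m(t)}.$$

Since $\rho$ preserves last states, the left side is the cost of $\pi'$ at $x$ with horizon $n_i$. Thus $v_{\pi'}(x)\le v_\pi(x)+\varepsilon$. □

**Approximate Summation.** For the converse we force the controller to add up a stream of numbers. Let $\gamma\ge1$ and

$$\Sigma=\{0,\dots,\lceil\gamma\rceil-1\}\times\{0,1\}.$$

Given weights $\alpha_0,\dots,\alpha_{L-1}\ge0$ and a word $w=(c_0,b_0)\dots(c_{t-1},b_{t-1})$ with $t\le L$, put

$$S(w)=\sum_{k<t}\big(c_k\gamma^k+b_k\alpha_k\big).$$

Let $C=\gamma/(\gamma-1)$ if $\gamma>1$, and $C=1$ if $\gamma=1$.

The next proof extends Wang's potential for deterministic approximate counting [13] to weighted sums with an exponentially growing range. It also uses Rényi's count of expansions in a non-integer base [10].

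LEMMA 2.6 *For $0\le t\le L$, let $\Sigma^t$ be partitioned into at most $W_t$ classes. Suppose that appending the same letter to two words of one class gives two words of one class. Let $D$ be the largest difference of $S$ within a class of $\Sigma^L$. Then*

$$D+1\ge\frac{\gamma^L}{W_L}\qquad\text{and}\qquad D+1\ge\sum_{t<L}\alpha_t\big(1-C\alpha_tW_t\gamma^{-t}\big).$$

*Proof.* Let $U_L$ be uniform on $[0,\gamma^L)$, and define $U_t=U_{t+1}\bmod\gamma^t$ for $t<L$. Then $U_0\in[0,1)$ and $U_{t+1}=U_t+c_t\gamma^t$, with an integer $0\le c_t\le\lceil\gamma\rceil-1$. In particular, $U_L-U_0$ is a value of $S$ on $\Sigma^L$. So $[0,\gamma^L)$ is covered by the intervals $[\min_BS,\max_BS+1)$, where $B$ runs over the classes of $\Sigma^L$. This proves the first inequality.

We claim that $U_t$ has density at most $C\gamma^{-t}$. This is clear for $\gamma=1$, so let $\gamma>1$. Fixing $c_t,\dots,c_{L-1}$ divides the range of $U_L$ into $N_t$ intervals. The map $U_L\mapsto U_t$ translates each of them onto an interval starting at $0$. In passing from $t+1$ to $t$, an interval of length $l$ splits into at most $l\gamma^{-t}+1$ pieces. Hence $N_L=1$ and $N_t\le N_{t+1}+\gamma^{L-t}$, which gives $N_t\le C\gamma^{L-t}$. The density is at most $N_t\gamma^{-L}$, proving the claim.

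For $z\ge0$, define

$$r_t(z)=\max\{\max_BS:\ B\text{ is a class of }\Sigma^t,\ \min_BS\le z\}.$$

The class of the all-zero word is always eligible. Let $B$ attain $r_t(U_t)$. Appending $(c_t,0)$ to its words shows that

$$r_{t+1}(U_{t+1})-U_{t+1}\ge r_t(U_t)-U_t.$$

If $\min_BS\le U_t-\alpha_t$, we may append $(c_t,1)$ instead, which adds $\alpha_t$ to the right side. This condition can fail only if the minimum of some class lies in $(U_t-\alpha_t,U_t]$. That event has probability at most $C\alpha_tW_t\gamma^{-t}$. Take expectations and sum over $t$. The second inequality follows because $r_0(U_0)-U_0>-1$ and $r_L(U_L)-U_L\le D$. □

**Signals and Tests.** The operator $\mathcal Q$ does not depend on the horizon. Auxiliary states can nevertheless make different horizons examine different properties of a policy. Here $I=[-1,1]$ and $\mathcal A=\{0,1\}$.

A *signal* for $\omega\in\{-1,1\}^{\mathbb N}$ is a state whose cost with horizon $n$ is $\omega_n$ for every $n$, in a $\gamma$-problem whose operator ignores the action. We build signals with two standard devices: a sequence is stored as a point of a Cantor set, and monotonicity is obtained by carrying both a number and its negative.

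LEMMA 2.7 *If $\gamma\ge1$, every $\omega$ has a signal. If $\gamma>1$, the problem can be taken finite, with only its terminal cost depending on $\omega$.*

*Proof.* For the first assertion take states $n\in\mathbb N$, with $\ell(n)=\omega_n$ and $(\mathcal Qf)(n,a)=f(n+1)$. State $0$ is a signal.

Let $\gamma>1$ and choose $k$ with $\gamma^k\ge9$. The function $F(p,q)=[\,3p+2[3q]\,]$ is odd, monotone and Lipschitz with index $9$. Put

$$P_n=\frac23\sum_{i\ge0}3^{-i}\omega_{n+k+i(k+1)}.$$

Then $1/3\le\omega_{n+k}P_n\le1$. Hence $[3P_n]=\omega_{n+k}$ and $F(P_n,-P_n)=P_{n+k+1}$.

Take states $p_0,\dots,p_k$, $q_0,\dots,q_k$ and $z_1,\dots,z_k$, and write $z_0=p_k$. Set

$$(\mathcal Qf)(p_0,a)=\gamma^{-k}F(f(p_k),f(q_k)),\qquad(\mathcal Qf)(q_0,a)=\gamma^{-k}F(f(q_k),f(p_k)).$$

For $1\le i\le k$ set $(\mathcal Qf)(p_i,a)=[\gamma f(p_{i-1})]$, and likewise for $q_i$ and $z_i$. This operator is monotone and has index $\gamma$. Choose

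$$\ell(p_{k-n})=-\ell(q_{k-n})=\gamma^{-n}P_n\quad(0\le n\le k),\qquad\ell(z_{k-n})=\omega_n\quad(0\le n<k).$$

By induction in steps of $k+1$, the costs of $p_k$ and $q_k$ with horizon $n$ are $P_n$ and $-P_n$. The cost of $z_k$ is therefore $[\gamma^kP_{n-k}]=\omega_n$ for $n\ge k$. For $n<k$ it is $\omega_n$ by the choice of $\ell$. □

Fix a finite set $Y$, an element $o\in Y$ and a further state $*$. A *rule* is a monotone map $I^Y\to I^{Y\times\mathcal A}$ with Lipschitz index $\gamma$. A *test* is a sequence $R_1,\dots,R_e$ of rules whose last member is constant. To find the *score* of a policy, run (3) on the histories $*\,o\,y_2\dots y_t$ with states $y_k\in Y$, using $R_t$ in place of $\mathcal Q$ at stage $t$. The score is the value at $*\,o$.

LEMMA 2.8 *Let $(R_{i,1},\dots,R_{i,e_i})$, $i\ge1$, be tests with $e_i\to\infty$ and scores $J_i$. Assume one of the following:*

*(a) $\gamma\ge1$, and finitely many different rules occur at each stage;*

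*(b) $\gamma>1$, and finitely many different rules occur altogether.*

*Then there is a $\gamma$-problem, finite in case (b), in which $v_\pi(*)=\liminf_iJ_i(\pi)$ for every $\pi$. In case (a), each stage uses its own copy of $Y$.*

*Proof.* Put $N_i=e_1+\dots+e_i$. Every $k\in\mathbb N$ is uniquely of the form $N_i-t$ with $1\le t\le e_i$; write $R^{(k)}=R_{i,t}$. For each occurring rule $R$, add a signal $z_R$ for the sequence that equals $1$ exactly when $R^{(k)}=R$. Add a signal $z_*$ for the sequence that equals $-1$ exactly on $\{N_1,N_2,\dots\}$. Give $*$ and the states of $Y$ terminal cost $0$, and set

$$(\mathcal Qf)(*,a)=\max\{f(o),f(z_*)\},\qquad(\mathcal Qf)(y,a)=\max_R\min\{(Rf)(y,a),f(z_R)\}.$$

In case (a), $*$ reads the first copy of $o$, the $t$-th copy of $Y$ reads the next copy, and its maximum runs over the rules occurring at stage $t$.

Maxima and minima preserve monotonicity and the Lipschitz index. Each coordinate of $\mathcal Qf$ depends on finitely many coordinates of $f$, so Condition 3 also holds.

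With horizon $N_i+1$, the signals read at stage $t$, for $1\le t\le e_i$, have $N_i-t$ stages remaining. They therefore select $R_{i,t}$, and $V_{N_i+1}(*)=J_i(\pi)$. Every other positive horizon gives cost $1$, the largest possible value. □

**Necessary Memory.**

THEOREM 2.9 *(i) If $\sum_t\gamma^t/m(t)=\infty$, there is a $\gamma$-problem with two actions for which $m$ is not sufficient.*

*(ii) If $\gamma>1$ and $\liminf_t m(t)/\gamma^t=0$, this problem can be taken finite, with only its terminal cost depending on $m$.*

*Proof.* In both cases $\gamma\ge1$. Let $Y=\{o\}\cup\Sigma$ and $\mathbf 0=(0,0)\in\Sigma$. Put $\delta=(\gamma-1)/\lceil\gamma\rceil$ if $\gamma>1$, and $\delta=1/7$ if $\gamma=1$. Thus $0<\delta<1$.

*The blocks.* Divide time into blocks $\{s_j,\dots,e_j\}$, where

$$s_1=2,\qquad e_j=s_j+L_j+K_j,\qquad s_{j+1}=e_j+1.$$

The controller reads a word during the first $L_j$ stages of a block and reports its sum during the next $K_j$ stages. Dropping the index $j$, we choose the parameters as follows.

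In case (i), put

$$\alpha_k=\min\Big\{1,\frac{\gamma^k}{2C|\Sigma|\,m(s+k)}\Big\}.$$

These weights have a divergent sum, so we can choose $L$ with $6\le\sum_{k<L}\alpha_k<7$. In case (ii), put $\alpha_k=0$ and choose $L$ with $\gamma^L\ge3|\Sigma|\,m(s+L)$. In both cases choose $K$ with $\gamma^L2^{-K}\le\delta/2$.

*The tests.* Test $i$ has length $e_i$. It uses the sign $\sigma=1$ in blocks $j<i$ and $\sigma=-1$ in block $i$. At the state $o$, its rule for stage $t$ returns $0$ if $t=e_i$. It returns $\max\{f(o),f(\mathbf 0)\}$ if $t=s_j-1$ for some $j\le i$, and $f(o)$ otherwise. At a state of $\Sigma$, with action $a$, it returns

$$\begin{cases}\Big[\max\limits_{(c,b)\in\Sigma}\big\{\gamma f(c,b)+\sigma\delta(c+b\alpha_k\gamma^{-k})\big\}\Big],&t=s_j+k,\ 0\le k<L_j,\\[2mm] (f(\mathbf 0)-\sigma a)/2,&s_j+L_j\le t<e_j,\\[1mm] 0,&\text{otherwise.}\end{cases}$$

At most two rules occur at any stage. In case (ii) only six occur altogether, and they do not depend on $m$. So Lemma 2.8 applies, and it remains to compare scores.

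*The scores.* Fix a policy and a block. Let $h=*\,o\dots o\,\mathbf 0$ have stage $s$. For $w\in\Sigma^L$ define

$$\operatorname{ans}(w)=\sum_{k<K}2^{-k-1}\pi(hw\mathbf 0^k).$$

The value at $hw$ is $-\sigma\operatorname{ans}(w)$. Consequently the value at $h$ is $[E^\sigma]$, where

$$E^\sigma=\max_{w\in\Sigma^L}\sigma\big(\delta S(w)-\gamma^L\operatorname{ans}(w)\big).$$

The intermediate clippings do not affect this formula. For $\gamma>1$, each added term $d$ satisfies $|d|\le\gamma-1$, and hence $[\gamma[v]+d]=[\gamma v+d]$. For $\gamma=1$, the answers and the partial sums of $\delta S$ lie in $[0,1]$, so no clipping occurs. In both cases $0\le\delta S\le\gamma^L$. Restoring the block index, we obtain

$$J_i=\max\{0,[E_1^+],\dots,[E_{i-1}^+],[E_i^-]\}.$$

An unrestricted policy can always make $\operatorname{ans}(w)$ lie within $2^{-K}$ of $\delta S(w)/\gamma^L$. All its scores are then at most $\delta/2$. Thus $v^*(*)\le\delta/2$.

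Now let $\pi$ have memory $m$. Equivalence of the histories $hw$ partitions $\Sigma^k$ as in Lemma 2.6, with $W_k=|\Sigma|\,m(s+k)$. That lemma gives $D\ge2$, by its second inequality in case (i) and its first in case (ii). So two words whose sums differ by at least $2$ receive the same answer. Hence

$$E_j^++E_j^-\ge2\delta\qquad\text{for every }j.$$

If some $E_j^+\ge\delta$, then $J_i\ge\delta$ for all $i>j$. Otherwise $E_i^-\ge\delta$ for all $i$. In either case $v_\pi(*)\ge\delta$. □

Theorems 2.5 and 2.9 combine into the main result.

COROLLARY 2.10 *A budget $m$ is sufficient for all $\gamma$-problems if and only if $\sum_t\gamma^t/m(t)<\infty$.*

For example, when $\gamma\ge1$, a budget of order $\gamma^t\,t\log^2t$ is always sufficient, and one of order $\gamma^t\,t\log t$ is not.

**Finite Nonexpansive Problems.** For $\gamma=1$, finiteness changes the answer. The controller can postpone a demanding manoeuvre until it has enough memory.

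THEOREM 2.11 *If $m(t)\to\infty$, then $m$ is sufficient for every finite $1$-problem.*

*Proof.* Fix $\pi$, $x$ and $\varepsilon>0$, and take $u$ and $\mathcal N$ from Lemma 2.4. Let $h_t(y)$ minimize $u$ among the histories of stage $t$ ending in $y$, and put $u_t(y)=u(h_t(y))$.

A *plan* $\kappa$ is a policy for finitely many stages. Write $T_\kappa f$ for its cost function when the terminal cost is $f$. The operator $T_\kappa$ is monotone and nonexpansive. Running plans one after another, each started afresh, composes their operators.

For $s<s'$ consider two plans of length $s'-s$. The *waiting plan* is Markovian: at its stage $k$ it uses the action $\pi(h_{s+k}(y))$ in state $y$. The *copying plan*, started at $y$, acts as $\pi$ does after $h_s(y)$. By the recursion for $u$ and monotonicity, both satisfy

$$T_\kappa u_{s'}\le u_s. \tag{6}$$

Let $\bar u$ be an accumulation point of $(u_t)$ in $I^{\mathcal X}$, and put $\eta_i=2^{-i}\varepsilon$. Call $s$ *$i$-close* if $\|u_s-\bar u\|\le\eta_i$. There are infinitely many such stages. By (6), either plan between two $i$-close stages satisfies $T_\kappa\bar u\le\bar u+2\eta_i$.

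For each $i\ge1$, choose an $i$-close stage $s$. Since $H_s$ is finite, there is $n\in\mathcal N$ with $n>s$ and $V_n\le u+\eta_i$ on $H_s$. Choose an $i$-close stage $s'>n$, and let $\kappa_i$ be the copying plan from $s$ to $s'$. Its first $n-s$ stages, with terminal cost $\ell$, cost

$$V_n(h_s(y))\le\bar u(y)+2\eta_i$$

from state $y$. The plan $\kappa_i$ has finitely many histories, say $k_i$. Let $\mu_i$ be a waiting plan between two $i$-close stages, so long that $m(t)\ge k_i$ whenever $t$ is at least its length. Finally, let $\mu_0$ be a waiting plan from stage $0$ to a $0$-close stage. Then $T_{\mu_0}\bar u\le u_0+\eta_0$.

The policy that runs $\mu_0,\mu_1,\kappa_1,\mu_2,\kappa_2,\dots$ has memory $m$. At the chosen horizon inside each $\kappa_i$, its cost from $x$ is at most

$$u(x)+\eta_0+4\sum_{j\ge1}\eta_j=v_\pi(x)+5\varepsilon.\qquad\square$$

To show that bounded memory fails, we need a bound on the variation of a submartingale with few values. The point is that the exponent is below $2$. Related phenomena appear in Sonin's barriers for martingales with boundedly many values (see [4]) and in the coin problem for bounded-width programs [2, 11].

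LEMMA 2.12 *Let $M_0,\dots,M_n$ be a $[0,1]$-valued submartingale taking at most $K$ values at each time. Suppose that, given the past, $M_{t+1}$ has a two-point law with weights in $[1/4,3/4]$ and with points at distance $D_t\ge0$. Put $N=4K^2+52$ and $\theta=1/(2N)$. Then*

$$\sum_{t<n}E\,D_t^{2-\theta}\le11(N+3).$$

*Proof.* Let $M_t+d_t$ and $\sigma_t^2$ be the conditional mean and variance of $M_{t+1}$. Then $d_t\ge0$ and $\sigma_t^2\ge3D_t^2/16$. Telescoping $EM_t$ and $EM_t^2$ gives $\sum Ed_t\le1$ and $\sum E\sigma_t^2\le1$.

Define $\psi(s)$ to be $s^2$ on $[0,1]$, $2-(2-s)^2$ on $[1,2]$, and $2$ for $s\ge2$. For $j\ge1$ let $r=r_j=4^{-j}$. For a finite nonempty set $Z\subset\mathbb R$ whose points are at least $4r$ apart, put

$$\varphi_Z(v)=r^2\psi\big(\operatorname{dist}(v,Z)/r\big),\qquad\Psi_j(t)=\inf_ZE\varphi_Z(M_t).$$

We have $0\le\varphi_Z\le2r^2$ and $|\varphi_Z'|\le2r$, and $\varphi_Z'$ is Lipschitz with index $2$. Hence

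$$E\big(\varphi_Z(M_{t+1})\mid\text{past}\big)-\varphi_Z(M_t+d_t)\ge-\min(\sigma_t^2,2r^2). \tag{7}$$

Call $j$ *good at $t$* if no two values of $M_{t+1}$ have their distance in $(r_j,4r_j]$. These intervals are disjoint, so at most $K^2$ indices are not good at $t$.

For good $j$, the values of $M_{t+1}$ form clusters of diameter at most $r$, more than $4r$ apart. We claim that the set of conditional means of the clusters attains $\Psi_j(t+1)$. Indeed, any admissible $Z$ has at most one point within distance $r$ of the convex hull of a given cluster. Let $z$ be the projection of that point onto the hull, or any point of the hull if there is no such point. On the hull,

$$\varphi_Z(v)\ge\min\{\operatorname{dist}(v,Z),r\}^2\ge(v-z)^2.$$

The cluster mean minimizes the expected squared distance over the cluster. For the set of means, $\varphi_Z$ equals that squared distance on each hull. This proves the claim.

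For this minimizing set, the left side of (7) equals $\sigma_t^2$ whenever $D_t\le r$, since both possible values then lie in one cluster. Define $g_{j,t}=\sigma_t^2$ if $j$ is good at $t$ and $D_t\le r_j$, and $g_{j,t}=-\min(\sigma_t^2,2r_j^2)$ otherwise. Use the minimizing set for good $j$, and take the infimum over $Z$ for the other $j$. Since $|\varphi_Z'|\le2r_j$, we get

$$Eg_{j,t}\le\Psi_j(t+1)-\Psi_j(t)+2r_jEd_t. \tag{8}$$

Put $\lambda=2^{1/N}$. If $r_{k+1}<D_t\le r_k$, where $k\ge0$ and $r_0=1$, then

$$\sum_{j>k}2\lambda^jr_j^2\le\tfrac{32}{7}\lambda^kD_t^2\le25\lambda^k\sigma_t^2.$$

It follows that

$$\sum_{j\ge1}\lambda^jg_{j,t}\ge\Big(\sum_{j=1}^k\lambda^j-(2K^2+25)\lambda^k\Big)\sigma_t^2\ge(\lambda^k-N)\sigma_t^2.$$

For $k\ge N$, the last step holds because $\sum_{j=1}^k\lambda^j\ge N\lambda^k/2$. For $k<N$ it holds because $\lambda^k\le2$. Since $\lambda^{k+1}=r_{k+1}^{-\theta}>D_t^{-\theta}$, we obtain

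$$\sum_{j\ge1}\lambda^jg_{j,t}\ge\tfrac3{32}D_t^{2-\theta}-N\sigma_t^2.$$

This also holds when $D_t=0$. Multiply (8) by $\lambda^j$ and sum over $j$ and $t$:

$$\tfrac3{32}\sum_tED_t^{2-\theta}\le N+\sum_{j\ge1}2^j(2r_j^2+2r_j)\le N+3.\qquad\square$$

EXAMPLE 2.13 Let $\mathcal X=\{+1,-1,\mathsf g,\mathsf d\}$, $\mathcal A=\{\text{wait},\text{stop}\}$ and $I=[0,1]$. Let $\ell(\mathsf g)=0$ and $\ell=1$ elsewhere. Put $c(\beta)=\beta^2/\log(1/|\beta|)$, with $c(0)=0$, and define

$$(\mathcal Qf)(\pm1,\text{wait})=\min_{|\beta|\le1/2}\Big\{\frac{1+\beta}2f(+1)+\frac{1-\beta}2f(-1)+c(\beta)\Big\},$$

$$(\mathcal Qf)(\pm1,\text{stop})=f(\mathsf g),\qquad(\mathcal Qf)(\mathsf g,a)=(\mathcal Qf)(\mathsf d,a)=f(\mathsf d).$$

This is a finite $1$-problem. The controller watches coin tosses and wants to stop exactly one stage before the horizon. A helper who knows the horizon can give the coin a bias $\beta$ at the price $c(\beta)$.

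THEOREM 2.14 *In Example 2.13, $v^*(+1)=0$, but $v_\pi(+1)=1$ for every policy with bounded memory.*

*Proof.* Start at $+1$, and let $\xi_1,\xi_2,\dots\in\{-1,1\}$ be the subsequent tosses. Let $\tau$ be the first stage at which the policy stops. Fix the horizon $n+1$. For $t\le n$, put $M_t=1-V_{n+1}(+1,\xi_1,\dots,\xi_t)$ if $\tau\ge t$, and $M_t=0$ otherwise. Then $M_n=\mathbf 1\{\tau=n\}$ and

$$M_t=\max_{|\beta|\le1/2}\Big\{\frac{1+\beta}2M_{t+1}^++\frac{1-\beta}2M_{t+1}^--c(\beta)\Big\}, \tag{9}$$

where $M_{t+1}^\pm$ are the values for $\xi_{t+1}=\pm1$. By backward induction,

$$M_0=\max_P\Big\{P(\tau=n)-E_P\sum_{t<n}c(\beta_t)\Big\}, \tag{10}$$

where $P$ runs over the laws given by history-dependent biases $|\beta_t|\le1/2$.

*Unbounded memory.* Choose $a_i>0$ with $\sum a_i^{-2}\le\varepsilon$. Divide the tosses into blocks of lengths $L_i$, so large that $b_i=2a_i/\sqrt{L_i}\le1/2$ and

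$$L_ic(b_i)=4a_i^2/\log(1/b_i)\le1/i.$$

Stop at the end of the first block $i$ whose tosses sum to at least $a_i\sqrt{L_i}$. When $n$ is the end of block $i$, use in (10) the bias $0$ in the earlier blocks and $b_i$ in block $i$. Chebyshev's inequality, applied in each block, gives $P(\tau=n)\ge1-\sum_{j\le i}a_j^{-2}$. Hence $V_{n+1}(+1)\le\varepsilon+1/i$. As $\varepsilon$ is arbitrary, $v^*(+1)=0$.

*Bounded memory.* Suppose that the memory is at most $k$ at every stage. Then each $M_t$ takes at most $2k+1$ values. Let $P_n$ be the law given by maximizing biases in (9). Under $P_n$, the process $(M_t)$ is a submartingale satisfying the assumptions of Lemma 2.12, with $K=2k+1$ and $D_t=|M_{t+1}^+-M_{t+1}^-|$.

Comparing a nonzero $\beta_t$ with the bias $0$ in (9) gives

$$|\beta_t|/\log(1/|\beta_t|)\le D_t/2.$$

The function $|\beta|^\theta\log^{2-\theta}(1/|\beta|)$ is bounded for $0<|\beta|\le1/2$. Hence $\beta_t^2$ is at most a constant times $D_t^{2-\theta}$. By Lemma 2.12, $\sum_tE_{P_n}\beta_t^2\le B$, where $B$ depends only on $k$.

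Let $P^0$ be the law of fair tosses. A toss with bias $\beta$ has relative entropy at most $\beta^2$ with respect to a fair toss. By the chain rule, $P_n$ has relative entropy at most $B$ with respect to $P^0$ on the first $n$ tosses. Passing to the event $\{\tau=n\}$ and its complement gives, whenever this event is nonempty,

$$P_n(\tau=n)\log\frac1{P^0(\tau=n)}\le B+\log2.$$

The events $\{\tau=n\}$ are disjoint, so $P^0(\tau=n)\to0$. Therefore $P_n(\tau=n)\to0$, and (10) gives $V_{n+1}(+1)\to1$. □

In particular, a nondecreasing budget is sufficient for all finite $1$-problems if and only if it is unbounded.

**Final Remarks.** Continuity cannot be dropped from Theorem 2.5. Take $I=[-1,1]$ and set

$$(\mathcal Qf)(o,a)=\sup_{k\ge1}f(k),\qquad(\mathcal Qf)(k,a)=\min\{f(w),f(z_k)\},$$

where the signal $z_k$ equals $1$ only for horizon $k$. At $w$ the controller either stays, or stops and moves to $\mathsf g$ and then to the absorbing state $\mathsf d$. Let $\ell(\mathsf g)=-1$ and $\ell=1$ at the other states outside the signals. This operator is monotone with index $1$, and $V_{k+2}(o)=V_{k+2}(o\,k\,w)$. A policy that remembers $k$ stops at the right time and has cost $-1$. A policy with finitely many classes at $w$ in stage $2$ is right for only finitely many $k$, and has cost $1$. So no budget at all is sufficient.

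Our proofs use only the finite-horizon recursion (3). Its infinite-horizon form, the fundamental equation, is stated in [12, Theorem 2.19] for every continuous monotone operator, but it can fail when $\gamma=1$. Let two states alternate deterministically, with terminal costs $0$ and $1$, and let a third state take the maximum of their values. The first two have infinite-horizon cost $0$, while the third has cost $1$. The contractive results of [12] are unaffected.

For finite problems with $\gamma>1$, Theorems 2.5 and 2.9 leave a factor $t^{1+o(1)}$ in the number of memory states undetermined. Our lower bounds use specially constructed operators. We have not determined the corresponding budgets for convex operators, or for evaluation by the upper limit.
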